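# The Exact Worst-Case Rate of Parabolic Monge-Ampère Sampling under Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deb and Liang proposed learning a one-step generator by discretizing the parabolic Monge-Ampère PDE. Their general guarantee in KL divergence is of order $1/t$, where $t$ is the sum of the step-sizes. Their faster rates assume uniformly Lipschitz maps. We determine how far the rate $1/t$ can be improved. For the Gaussian reference and targets whose $p$-th moment is at most $L^p$, $p\ge2$, the worst-case error at time $t$ is

$$(1+o(1))\left(\frac{L\,\log\log t}{t\sqrt{2p\log t}}\right)^{p}$$

in every dimension. The lower bound covers their forward iteration with any bounded step-sizes and bounded average regret, its backward version, and the PDE itself. The hard target is a mixture of two Gaussians. The upper bound holds for the backward iteration and for classical solutions of the PDE, and it needs neither a functional inequality for the target nor Hessian bounds. For these two dynamics, the polynomial order of convergence to any fixed target equals the supremum of the orders of its finite moments. For general references, the exponent in $1/t$ cannot be improved.

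## 1 Introduction

A one-step generative model pushes a simple reference $\nu=e^{-g}$ forward to a target $\mu=e^{-f}$. By Brenier's theorem [4], this can be done with the gradient of a convex potential. Deb and Liang [9] learn the potential by forward Euler steps of sizes $\eta_k$ along the parabolic Monge-Ampère PDE, a scaling limit of the Sinkhorn algorithm [3, 8]. In terms of the effective time $t=\sum_{k<T}\eta_k$, their guarantees are of two kinds.

(i) *General targets.* The error of the average iterate and the average regret are $O(1/t)$, under boundedness conditions on the iterates [9, Theorems 4.1 and 4.2].

(ii) *Lipschitz maps.* The error decays almost exponentially in $t$ if, in addition, $\nu$ is strongly log-concave and the Hessians of all the potentials have a common upper bound [9, Theorems 4.3 and 4.4].

The hypothesis in (ii) concerns the whole trajectory, and it forces every iterate to be sub-Gaussian with the same constant. This leaves open what the method can achieve for the general targets in (i). We answer the question for the moment classes

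$$\mathcal M_p(L):=\Big\{\mu=e^{-f}:\ f:\mathbb R^d\to\mathbb R\text{ is continuous},\ \int\|x\|^p\,d\mu\le L^p\Big\},\qquad p\ge2,\quad L\ge1 .$$

For the standard Gaussian reference, the worst-case KL error over $\mathcal M_p(L)$ is asymptotic to

$$\varepsilon_p(t):=\left(\frac{L\,\log\log t}{t\sqrt{2p\log t}}\right)^{p}.$$

In the second-moment setting of [9], this is

$$\varepsilon_2(t)=\frac{L^2(\log\log t)^2}{4\,t^2\log t}.$$

The forward iteration cannot beat this rate with bounded step-sizes and bounded average regret (Theorem 4.3). The backward iteration, which is always well defined, attains it with the same constant (Theorem 4.4).

The lower bound comes from a local constraint. The potential can grow on a ball only if its gradient sends that ball to a set of non-negligible target mass. We turn this into a barrier argument for ball averages. The argument uses no maximum principle, so it applies to the forward iteration.

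For the upper bound, we replace the relative convexity lemma of [9] by an inequality in which the tails of the potentials take the place of a Hessian bound. We then apply the regret inequality of [9] against truncations of the target at three increasing radii.

### 1.1 Organization

Section 2 defines the three dynamics, explains the rate on an example, and proves the local growth bound. Section 3 develops the estimates for Bregman divergences. Section 4 states the main theorems and compares them with earlier work. The remaining proofs are in the Appendix.

### 1.2 Notations

Throughout, $f,g:\mathbb R^d\to\mathbb R$ are continuous, $\mu$ and $\nu$ have finite second moments, and $\nu$ has mean zero. We write $\gamma=N(0,I_d)$, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. We call $\nu$ *$1$-strongly log-concave* if $g(y)-\|y\|^2/2$ is convex. The closed ball with center $y$ and radius $a$ is $\mathbb B(y,a)$, and $|Q|$ is the volume of $Q$.

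To a convex $\psi:\mathbb R^d\to\mathbb R$ we associate its Fenchel dual $\phi=\psi^*$, the law $\rho=(\nabla\psi)\#\nu$, and the log density-ratio $h=\log(d\rho/d\mu)$. These carry the same indices as $\psi$. For $\pi$ with finite second moment, $\psi_\pi$ is the Brenier potential from $\nu$ to $\pi$, normalized so that $\phi_\pi=\psi_\pi^*$ has $\pi$-mean zero. Finally, $\mu_R$ is $\mu$ conditioned on $\mathbb B(0,R)$. Constants $c,C>0$ may change from line to line.

## 2 Parabolic Monge-Ampère PDE and Its Discretizations

All dynamics start from $\psi_0(y)=\|y\|^2/2$, the initialization used in the experiments of [9]. The PDE is

$$\partial_t\psi_t=-f(\nabla\psi_t)+g+\log\det\nabla^2\psi_t=-h_t\circ\nabla\psi_t. \tag{2.1}$$

By a *flow* we mean a classical solution such that $\nabla^2\psi_t\succ0$ and $\nabla\psi_t$ maps onto $\mathbb R^d$. We do not claim that one exists for every target. The *forward iteration* of [9] is

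$$\psi^{k+1}=\psi^k-\eta_k\,h^k\circ\nabla\psi^k. \tag{2.2}$$

It is defined as long as the iterates are $\mathcal C^2$ with positive definite Hessians.

In terms of the dual potential, (2.1) reads $\partial_t\phi_t=h_t$. The *backward iteration* is the implicit Euler scheme for this equation,

$$\phi^{k+1}=\phi^k+\eta_k\,h^{k+1}. \tag{2.3}$$

It is the Bregman proximal point method [5] for $KL(\cdot|\mu)$ in the mirror geometry of [9].

**Proposition 2.1.** *For every $\mu,\nu$ as in Section 1.2 and all positive step-sizes, (2.3) has a solution in which every $\phi^k$ and $\psi^k$ is finite and convex.*

A *run* is any one of these three dynamics, indexed by effective time. For a flow, let $\mathbb T$ be its interval of existence. For an iteration, let $\mathbb T$ consist of the times $S_k=\sum_{j<k}\eta_j$ that it reaches, and set $\psi_{S_k}=\psi^k$. For $S_k<\tau<S_{k+1}$, set $\psi_\tau=\psi^k$ in the forward case and $\psi_\tau=\psi^{k+1}$ in the backward case. The average iterate is $\bar\rho_t=t^{-1}\int_0^t\rho_\tau\,d\tau$.

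For two convex potentials, the Fenchel-Young inequality gives

$$(\tilde\phi-\phi)\circ\nabla\psi\ \ge\ \psi-\tilde\psi \tag{2.4}$$

wherever $\psi$ is differentiable. Every run satisfies, for $s<t$ in $\mathbb T$,

$$\psi_t-\psi_s\le-\int_s^t h_\tau\circ\nabla\psi_\tau\,d\tau\quad\text{a.e.} \tag{2.5}$$

This is an equality for (2.1) and (2.2). For (2.3), it follows from (2.4) with $\psi=\psi^{k+1}$ and $\tilde\psi=\psi^k$. Flows and backward iterations also satisfy

$$\phi_t-\phi_s=\int_s^t h_\tau\,d\tau. \tag{2.6}$$

### 2.1 Illustrative Example with Two Atoms

The following computation is heuristic and is not used in the proofs. Let $d=1$, $\nu=\gamma$ and $\mu=(1-q)\delta_0+q\delta_R$, where $q=e^{-r^2/2}$ is small. Up to a constant, the potential is $R(y-b_t)_+$, and the far atom receives mass $\bar\Phi(b_t)$. The equation $\partial_t\phi_t=h_t$ becomes $R\,\dot b_t\approx(r^2-b_t^2)/2$. Its solution starting from infinity is $b_t=r\coth(rt/2R)$. Hence

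$$\log\frac{q}{\bar\Phi(b_t)}\approx2r^2e^{-rt/R},$$

and the far atom is almost empty until time $(R/r)\log r^2$.

The moment constraint allows $q=(L/R)^p$. The heaviest atom that is still empty at time $t$ therefore lies at $R\approx t\sqrt{2p\log t}/\log\log t$, and its mass is $\varepsilon_p(t)$.

### 2.2 A Local Growth Bound

**Lemma 2.2.** *Consider any run, times $s<t$ in $\mathbb T$, a ball $Q$, and a Borel set $S$. Suppose that $\nabla\psi_\tau\in S$ a.e. on $Q$ for all $\tau\in(s,t)$. Then*

$$\frac1{|Q|}\int_Q(\psi_t-\psi_s)\,dy\le(t-s)\left(\log\frac{\mu(S)}{|Q|}+\frac1{|Q|}\int_Qg\,dy\right).$$

*Proof.* We have

$$\int_Qe^{-h_\tau\circ\nabla\psi_\tau}\,d\nu\le\int_Se^{-h_\tau}\,d\rho_\tau\le\mu(S). \tag{2.7}$$

By Jensen's inequality, the average of $-h_\tau\circ\nabla\psi_\tau-g$ over $Q$ is at most $\log(\mu(S)/|Q|)$. Now average (2.5) over $Q$. ∎

## 3 Bregman Divergences without Hessian Bounds

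Let $\mathcal F(\pi)$ be the maximum of $\mathbb E\langle X,Y\rangle$ over couplings of $\pi$ and $\nu$. It is nonnegative and concave in $\pi$. As computed in [9, Appendix B], the Bregman divergence of the mirror function $G=\frac12W_2^2(\cdot,\nu)$ is the duality gap

$$B_G(\pi|\rho)=\int\phi\,d\pi+\int\psi\,d\nu-\mathcal F(\pi)=\int(\phi-\phi_\pi)\,d\pi+\int(\psi-\psi_\pi)\,d\nu .$$

We take this as the definition. It is nonnegative and convex in $\pi$.

### 3.1 Evolution Inequalities

**Lemma 3.1.** *For a flow or a backward iteration, and $s<t$ in $\mathbb T$, the following hold.*

*(i) We have $\int\psi_t\,d\nu\le\int\psi_0\,d\nu$ and $\psi_t(y)\ge\langle\int x\,d\mu,\,y\rangle-\frac12\int\|x\|^2d\mu$.*

*(ii) If $d\pi/d\mu$ is bounded, then $B_G(\pi|\rho_t)$ is finite and*

$$B_G(\pi|\rho_t)-B_G(\pi|\rho_s)\le\int_s^t\big[KL(\pi|\mu)-KL(\pi|\rho_\tau)-KL(\rho_\tau|\mu)\big]\,d\tau .$$

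*(iii) $KL(\rho_t|\mu)$ is nonincreasing in $t$.*

*(iv) For each $a\in\mathbb R$, $\int(\psi_t-\psi_\mu-a)_+\,d\nu$ is nonincreasing in $t$.*

Part (ii) is the evolution variational inequality of [9, Section 4.2], without its discretization term. Part (iv) controls the upper tail of $\psi_t$ by that of $\psi_\mu$.

### 3.2 Bregman and KL: Relative Convexity up to Tails

Deb and Liang bound $B_G(\pi|\rho)$ by $KL(\pi|\rho)$ times a constant proportional to $\sup\|\nabla^2\psi\|$ [9, Section 3.2]. The next lemma allows any constant $\beta$, at the price of an additive error.

**Lemma 3.2.** *Let $\nu$ be log-concave. Let $\psi$ and $\phi$ be finite, suppose that $B:=B_G(\pi|\rho)<\infty$, and put $v=\psi_\pi-\psi$.*

*(i) For every $\beta>0$,*

$$B\le\beta\,KL(\pi|\rho)+\beta\log\int e^{v/\beta}\,d\nu-\int v\,d\nu .$$

*(ii) Let $\omega$ be a finite convex function such that $U=\psi_\pi+\omega$ and $V=\psi+\omega$ are nonnegative. For $0<\ell<\beta/11$,*

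$$\Big(1-\frac{11\ell}\beta\Big)B\le\beta\,KL(\pi|\rho)+3\beta\int_{\{U>\ell\}}e^{(U-\ell)/\beta}\,d\nu+3\beta\,\nu(V>\ell)+\int(V-\ell)_+\,d\nu .$$

**Remark 3.1.** The proof of (ii) uses a variance inequality on the convex set $\{U\le\ell,\ V\le\ell\}$. Such inequalities for bounded potentials are due to Delalande and Mérigot [11]. Their derivation from the Prékopa-Leindler inequality follows [7, 10], and they were applied to Sinkhorn's algorithm in [6]. Part (i) is close in spirit to the use of exponential moments of potentials by Ghosal and Nutz [13]. What matters here is the way the two are combined. The constant in the variance inequality affects only the factor $1-11\ell/\beta$, so it does not enter the leading constant of the rate.

Define

$$D=L^2+d,\qquad \zeta(\beta)=\sqrt{2p\log(\beta/L)},\qquad\theta(\beta)=\Big(\frac{L}{\beta\,\zeta(\beta)}\Big)^p .$$

Note that $\varepsilon_p(t)\sim\theta(t/\log\log t)$.

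**Proposition 3.3.** *Let $\nu$ be $1$-strongly log-concave, $\mu\in\mathcal M_p(L)$ and $\delta\in(0,1)$. There is a constant $C=C(p,\delta)$ with the following property. If $\beta\ge CD$ and $R=(1-\delta)\beta\zeta(\beta)$, then every flow and every backward iteration satisfies, at all times $\tau$,*

$$B_G(\mu_R|\rho_\tau)\le\beta\,KL(\mu_R|\rho_\tau)+C\beta\,\theta(\beta).$$

The proofs for this section are in Appendix B.

## 4 Lower Bounds and Convergence Analysis

Fix $A\ge1$. Our lower bounds apply to runs that reach a time $t\in\mathbb T$, $t\geq 1$, with

$$\int\psi_t\,d\nu\ge-At. \tag{4.1}$$

For the forward iteration, [9, Theorem 4.1] gives $\int(\psi_0-\psi_t)\,d\nu=\sum_{k<T}\eta_kKL(\rho^k|\mu)$. So (4.1) holds whenever the weighted average regret is at most $A$. For flows and backward iterations, it holds automatically once $t\ge\frac12\int\|x\|^2d\mu$, by Lemma 3.1(i). The proofs for this section are in Appendix C.

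### 4.1 General References

The rate $1/t$ in [9, Theorem 4.1] makes no convexity assumption on $g$. At that level of generality its exponent is optimal, even when the Brenier map is linear.

**Theorem 4.1.** *Let $\alpha>2$ and $\nu\propto(1+\|y\|^2)^{-(d+\alpha)/2}$. Let $\mu$ be the law of $10Y$ for $Y\sim\nu$. There are $c,t_*>0$, depending only on $\alpha,d,A$, such that every run satisfying (4.1) at a time $t\ge t_*$ has*

$$\min\{KL(\rho_t|\mu),\,KL(\bar\rho_t|\mu)\}\ge c\,t^{-\alpha/2}(\log t)^{-\alpha}.$$

### 4.2 Lower Bounds for the Gaussian Reference

The first bound applies to every target and to arbitrary step-sizes.

**Theorem 4.2.** *Let $\nu=\gamma$. There is a constant $C=C(d,A)$ with the following property. Let $q=\mu(\|x\|>R)$, and suppose that a run satisfies (4.1) at a time $t$ with $R\ge Ct\sqrt{\log(e/q)}$. Then*

$$\min\{KL(\rho_t|\mu),\,KL(\bar\rho_t|\mu)\}\ge q/4 .$$

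Over $\mathcal M_p(L)$ this gives the order $(t\sqrt{\log t})^{-p}$. Our main lower bound is larger by a factor of order $(\log\log t)^p$.

**Theorem 4.3.** *Let $\nu=\gamma$ and $\epsilon\in(0,1)$. For every $t\ge t_*(\epsilon,p,L,d,A)$ there is a target*

$$\mu=(1-q)N(0,\sigma^2I_d)+qN(Re_1,\sigma^2I_d)\in\mathcal M_p(L)$$

*with the following property. Every flow, and every forward or backward iteration with step-sizes at most $A$, that reaches time $t$ and satisfies (4.1) has*

$$KL(\rho_t|\mu)\ge(1-\epsilon)\,\varepsilon_p(t).$$

The target depends on $t$ but not on the schedule. On this target, the forward iteration with bounded step-sizes either ceases to be defined before time $t$, has average regret above $A$, or has at least the stated error.

**Remark 4.1.** The schedules in [9, Theorems 4.3(ii) and 4.4(ii)] have $t\asymp\log T$ when their parameters are fixed. Without the Hessian bound, Theorem 4.3 leaves them a worst-case error of at least $(\log T)^{-p-o(1)}$.

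The lower bounds use only convexity, (2.5) and (4.1). They therefore persist when $h^k$ in (2.2) is replaced by a learned discriminator with uniform error at most $1$. One applies them to $\psi^k-S_k$, with $A+1$ in place of $A$.

### 4.3 Matching Last Iterate Convergence

**Theorem 4.4.** *Let $\nu$ be $1$-strongly log-concave and $\mu\in\mathcal M_p(L)$. Consider a flow, or a backward iteration with step-sizes at most $1$, and let $t\in\mathbb T$.*

*(i) There is a constant $C_p$, depending only on $p$, such that for $t\ge C_pD\log D$,*

$$KL(\rho_t|\mu)\le C_p\Big(\frac{L\sqrt{\log t}}{t}\Big)^p .$$

*(ii) For every $\epsilon>0$ and $t\ge t_*(\epsilon,p,L,d)$,*

$$KL(\rho_t|\mu)\le(1+\epsilon)\,\varepsilon_p(t).$$

**Corollary 4.5.** *Let $\nu=\gamma$, and run the backward iteration with any step-sizes such that $\eta_k\le1$ and $\sum_k\eta_k=\infty$. As $t\to\infty$ in $\mathbb T$,*

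$$\sup_{\mu\in\mathcal M_p(L)}KL(\rho_t|\mu)\sim\left(\frac{L\,\log\log t}{t\sqrt{2p\log t}}\right)^{p}.$$

*Moreover, for each fixed target,*

$$\liminf_{t\to\infty}\frac{\log\big(1/KL(\rho_t|\mu)\big)}{\log t}=\sup\Big\{p:\int\|x\|^p\,d\mu<\infty\Big\}.$$

*The second identity also holds for every flow defined for all $t\ge0$.*

**Remark 4.2.** The earlier rates faster than $1/t$ that we know of all require light tails.

- Deb, Kim, Pal and Schiebinger [8, Theorem 2.12] prove exponential convergence of (2.1) from a logarithmic Sobolev inequality for $\mu$ and a uniform Hessian bound along the trajectory.
- For $k$ Sinkhorn steps at temperature $\eta$, Léger [16] proves the rate $O(1/(k\eta))$, the analogue of $1/t$.
- Ghosal and Nutz [13] improve this to $O(k^{-2})$ at fixed temperature. For the quadratic cost they assume sub-Gaussian marginals.
- Chizat, Delalande and Vaškevičius [6] obtain linear rates for bounded costs.

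On the negative side, heavy tails are known to obstruct Lipschitz generators [14] and to slow down Langevin algorithms [17]. Theorem 4.2 is a statement of that kind for (2.1)–(2.3), with no Lipschitz assumption. We are not aware of earlier matching bounds for these dynamics under moment conditions.

## Discussion and Future Work

For the Gaussian reference, the polynomial rate of the backward iteration and of the flow is determined by the moments of the target alone. Multimodality cannot slow it beyond $\varepsilon_p(t)$, and one distant mode is asymptotically the worst case. Three questions remain.

1. **Attainment by the forward iteration.** Theorem 4.4 uses (2.6) and Lemma 3.1(iv), and we do not claim it for (2.2). Forward steps lose derivatives, as they do for Wasserstein gradient flows [18].
2. **Unbounded step-sizes.** These are covered by Theorem 4.2 but not by Theorem 4.3. We do not know whether very long steps can remove the factor $(\log\log t)^p$.
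3. **Cost of a step.** Like the convergence theorems of [9], ours concern the population dynamics. They do not address the samples or computation needed to solve (2.3).

## References

[1] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[2] D. Bakry and M. Ledoux. Lévy-Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

[3] R. J. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge-Ampère equations. *Numer. Math.*, 145, 2020.

[4] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

[5] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 3, 1993.

[6] L. Chizat, A. Delalande, and T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202.

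[7] D. Cordero-Erausquin and B. Klartag. Moment measures. *J. Funct. Anal.*, 268, 2015.

[8] N. Deb, Y.-H. Kim, S. Pal, and G. Schiebinger. Wasserstein mirror gradient flow as the limit of the Sinkhorn algorithm. arXiv:2307.16421, 2023.

[9] N. Deb and T. Liang. No-regret generative modeling via parabolic Monge-Ampère PDE. arXiv:2504.09279.

[10] A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

[11] A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 172, 2023.

[12] W. Gangbo. An elementary proof of the polar factorization of vector-valued functions. *Arch. Rational Mech. Anal.*, 128, 1994.

[13] P. Ghosal and M. Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.

[14] P. Jaini, I. Kobyzev, Y. Yu, and M. Brubaker. Tails of Lipschitz triangular flows. *ICML*, 2020.

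[15] M. Ledoux. Isopérimétrie et inégalités de Sobolev logarithmiques gaussiennes. *C. R. Acad. Sci. Paris*, 306, 1988.

[16] F. Léger. A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*, 84, 2021.

[17] A. Mousavi-Hosseini, T. Farghly, Y. He, K. Balasubramanian, and M. A. Erdogdu. Towards a complete analysis of Langevin Monte Carlo: beyond Poincaré inequality. *COLT*, 2023.

[18] Y. Xu and Q. Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209.

# Appendix

Appendices A, B and C prove the results of Sections 2, 3 and 4 respectively. We use the following standard facts.

- **Donsker-Varadhan.** For $w\in L^1(\pi)$, $\int w\,d\pi\le KL(\pi|\rho)+\log\int e^w\,d\rho$.
- **Hellinger bound.** For every Borel set $S$, $KL(\rho|\mu)\ge(\sqrt{\mu(S)}-\sqrt{\rho(S)})^2$.
- **Prékopa-Leindler.** Let $\nu$ be log-concave and let $F_0,F_1,F\ge0$ be measurable. If $F(\frac{y+y'}2)^2\ge F_0(y)F_1(y')$ for all $y,y'$, then $(\int F\,d\nu)^2\ge\int F_0\,d\nu\int F_1\,d\nu$.
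- **Isoperimetry** [2]. Let $\nu$ be $1$-strongly log-concave. The $a$-neighborhood of a Borel set $E$ has measure at least $\Phi(\Phi^{-1}(\nu(E))+a)$. In particular, if $z=\nu(E^c)\le\frac12$, the $\nu$-perimeter of $E$ is at least $c\,I(z)$, where $I(z)=z\sqrt{\log(1/z)}$ and $c$ is universal.
- **Concentration** [1]. For such $\nu$ and every $K$-Lipschitz $F$, $\log\int e^F\,d\nu\le\int F\,d\nu+K^2/2$. Since $\nu$ is centered, the case of linear $F$ gives $\int\|y\|^2d\nu\le d$. Averaging over a Gaussian slope gives $\int e^{\|y\|^2/4}d\nu\le2^{d/2}$.

## A Proofs for Section 2

*Proof of Proposition 2.1.* Assume inductively that $\phi^k\in L^1(\mu)$ and $\psi^k\in L^1(\nu)$ are finite and convex. Write $\eta=\eta_k$. We minimize

$$J(\phi)=\int\phi^*\,d\nu+\eta\int e^{(\phi-\phi^k)/\eta}\,d\mu$$

over finite convex $\phi$. Note that $J(\phi^k)<\infty$.

Put $a=\int\phi\,d\mu$ and $b=\int\phi^*d\nu$. Integrating the Fenchel-Young inequality against the centered measure $\nu$ gives $\phi\ge-b$. By Jensen's inequality,

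$$J(\phi)\ge b\qquad\text{and}\qquad J(\phi)\ge-a+\eta\exp\Big(\eta^{-1}\Big(a-\int\phi^kd\mu\Big)\Big).$$

So a minimizing sequence $(\varphi_n)$ satisfies $\varphi_n\ge-C$ and $\int\varphi_n\,d\mu\le C$. The density of $\mu$ is locally bounded below, so these convex functions are locally uniformly bounded. A subsequence converges locally uniformly to a convex $\phi$. We have $\phi^*\le\liminf\varphi_n^*$ and $\varphi_n^*\ge-\varphi_n(0)$. By Fatou's lemma, $\phi$ is a minimizer. It lies in $L^1(\mu)$, and $\psi=\phi^*$ lies in $L^1(\nu)$ and is therefore finite.

We now use the variation of Gangbo [12]. Let $w$ be continuous with compact support. Passing to the convex envelope does not increase $J$, so $J(\phi+\epsilon w)\ge J(\phi)$ for all real $\epsilon$. Let $\psi$ be differentiable at $y$, and let $x_\epsilon$ attain the supremum defining $(\phi+\epsilon w)^*(y)$. Then

$$-\epsilon w(\nabla\psi(y))\le(\phi+\epsilon w)^*(y)-\psi(y)\le-\epsilon w(x_\epsilon).$$

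Also $x_\epsilon\to\nabla\psi(y)$, because $x_\epsilon$ is an $O(|\epsilon|)$-subgradient of $\psi$ at $y$. Differentiating at $\epsilon=0$ by dominated convergence gives $\int w\,d\rho=\int w\,e^{(\phi-\phi^k)/\eta}d\mu$. Thus $h=(\phi-\phi^k)/\eta$, which is (2.3). ∎

## B Proofs for Section 3

*Proof of Lemma 3.1.* We have $\int e^{h_\tau}d\mu=1$ and $\int e^{-h_\tau\circ\nabla\psi_\tau}d\nu\le1$. These control the positive parts of the integrands in (2.5) and (2.6), which justifies Fubini's theorem in (i) and (ii).

(i) Integrating (2.5) against $\nu$ and (2.6) against $\mu$ shows that $\int\psi_t\,d\nu$ and $\int\phi_t\,d\mu$ are nonincreasing. Both are finite, since convex functions have affine minorants. Now integrate $\psi_t(y)\ge\langle x,y\rangle-\phi_t(x)$ against $\mu$.

(ii) Integrate (2.5) against $\nu$ and (2.6) against $\pi$, and add. Use $\int h_\tau\,d\pi=KL(\pi|\mu)-KL(\pi|\rho_\tau)$.

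(iii) Write $H_\tau=KL(\rho_\tau|\mu)$, and assume $H_s<\infty$. By Donsker-Varadhan, $\int h_\tau\,d\rho_s\le H_s$ and $\int(h_\tau)_+\,d\rho_s\le H_s+\log2$. Hence (2.5), (2.4) and (2.6) give

$$\int_s^tH_\tau\,d\tau\le\int(\psi_s-\psi_t)\,d\nu\le\int(\phi_t-\phi_s)\,d\rho_s\le(t-s)H_s .$$

For the backward iteration, take $s$ and $t$ consecutive. For a flow, $\rho_\tau$ is weakly continuous, so $H$ is lower semicontinuous. If $H_t>H_s$, there is a last time $s'\in[s,t)$ with $H_{s'}\le H_s$. The display then fails on $[s',t]$, a contradiction.

(iv) Let $E_\tau=\{\psi_\tau-\psi_\mu>a\}$. Use the chain rule for a flow, and the inequality $z_+-z'_+\le\mathbf 1_{z>0}(z-z')$ for the backward iteration. Together with (2.5) and $z\le e^z-1$, these bound the increment between $s$ and $t$ by

$$\int_s^t\int_{E_\tau}\big(e^{-h_\tau\circ\nabla\psi_\tau}-1\big)\,d\nu\,d\tau .$$

Put $S=\{\phi_\mu-\phi_\tau>a\}$. By (2.4), $\nabla\psi_\tau$ maps $E_\tau$ into $S$. As in (2.7), the inner integral is therefore at most $\mu(S)-\nu(E_\tau)$. Again by (2.4), $\nabla\psi_\mu(y)\in S$ implies $y\in E_\tau$. Thus $\mu(S)\le\nu(E_\tau)$. ∎

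*Proof of Lemma 3.2.* (i) With $w=\phi-\phi_\pi$, we have $B=\int w\,d\pi-\int v\,d\nu$. Apply Donsker-Varadhan to $w/\beta$, and note that $w\circ\nabla\psi\le v$ by (2.4).

(ii) Let $K=\{U\le\ell,\ V\le\ell\}$, a convex set. We first find $c_0\in[-\ell,\ell]$ such that

$$\int_K(v-c_0)^2\,d\nu\le11\ell B. \tag{B.1}$$

We may assume $\nu(K)>0$. Put $\chi=(\frac{\phi+\phi_\pi}2)^*$ and $W=(\chi+\omega)_+$. By the definition of $\chi$ and the convexity of $\omega$,

$$0\le W\Big(\frac{y+y'}2\Big)\le\frac{U(y)+V(y')}2 .$$

Weak duality gives $\int\frac{\phi+\phi_\pi}2\,d\pi+\int\chi\,d\nu\ge\mathcal F(\pi)$. So the nonnegative function $\frac{U+V}2-W$ has $\nu$-integral at most $B/2$.

Let $Z_U=\int_Ke^{-U/\ell}d\nu$ and $Z_V=\int_Ke^{-V/\ell}d\nu$. The Prékopa-Leindler inequality yields

$$\sqrt{Z_UZ_V}\le\int_Ke^{-W/\ell}\,d\nu\le\int_Ke^{-(U+V)/2\ell}\,d\nu+\frac B{2\ell}.$$

Take $c_0=\ell\log(Z_V/Z_U)\in[-\ell,\ell]$. Since $v=U-V$,

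$$\sqrt{Z_UZ_V}=\int_Ke^{-(U+V)/2\ell}\cosh\Big(\frac{v-c_0}{2\ell}\Big)\,d\nu .$$

The exponential factor is at least $1/e$ on $K$, and $\cosh z-1\ge z^2/2$. This proves (B.1), since $4e<11$.

Next let $\Xi(z)=e^z-1-z$. By (i) and $\log z\le z-1$,

$$B\le\beta\,KL(\pi|\rho)+\beta\int\Xi\Big(\frac{v-c_0}\beta\Big)\,d\nu .$$

On $K$ we have $|v-c_0|\le2\ell\le\beta$, and $\Xi(z)\le z^2$ for $|z|\le1$. By (B.1), the set $K$ contributes at most $11\ell B/\beta$ to the right side. Outside $K$, the bounds $-V-\ell\le v-c_0\le U+\ell$ and $2\ell\le\beta$ give

$$\Xi\Big(\frac{v-c_0}\beta\Big)\le3e^{(U-\ell)_+/\beta}+\frac{(V-\ell)_+}\beta .$$

Integrating over $K^c=\{U>\ell\}\cup\{U\le\ell<V\}$ finishes the proof. ∎

For the rest of this appendix, assume the hypotheses of Proposition 3.3, and put

$$\omega(y)=L\|y\|+L^2/2,\qquad U_\pi=\psi_\pi+\omega,\qquad V_\tau=\psi_\tau+\omega .$$

By Lemma 3.1(i),

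$$V_\tau\ge0,\qquad\int V_\tau\,d\nu\le D. \tag{B.2}$$

Suppose that $\int\|x\|^pd\pi\le L^p$, as is the case for $\pi=\mu$ and $\pi=\mu_R$. Our normalization gives $\psi_\pi(y)\ge\langle\int x\,d\pi,y\rangle\ge-L\|y\|$ and $\int\psi_\pi\,d\nu=\mathcal F(\pi)\le L\sqrt d$. Hence

$$U_\pi\ge0,\qquad\int U_\pi\,d\nu\le2D,\qquad\|\nabla U_\pi\|_{L^p(\nu)}\le2L. \tag{B.3}$$

The first bound in the next lemma is a form of the Gaussian Sobolev embedding of [15]. We include its proof.

**Lemma B.1.** *For such $\pi$, all $\tau$, and $\ell\ge C_pD$,*

$$\nu(U_\pi>\ell)\le C_p\theta(\ell),\qquad\nu(V_\tau>\ell)+\frac1\ell\int(V_\tau-\ell)_+\,d\nu\le C_p\theta(\ell).$$

*Proof.* Write $U=U_\pi$, $N(a)=\nu(U>a)$ and $p'=p/(p-1)$. We may assume $N(\ell)>0$. For $a\ge\ell/2\ge4D$, we have $N(a)\le\frac12$ by (B.3). In this range $N$ is continuous, because level sets of a convex function above its infimum are null. Isoperimetry, the coarea formula and Hölder's inequality give

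$$c\,\ell\le\int_{\{\ell/2<U\le\ell\}}\frac{\|\nabla U\|}{I(N(U))}\,d\nu\le2L\Big(\int_{N(\ell)}^{1/2}I(z)^{-p'}dz\Big)^{1/p'}\le\frac{C_pL}{N(\ell)^{1/p}\sqrt{\log(1/N(\ell))}}.$$

This first shows that $N(\ell)\le C_p(L/\ell)^p$, so $\log(1/N(\ell))\ge c_p\log(\ell/L)$. Substituting back gives $N(\ell)\le C_p\theta(\ell)$. Integrating in the level gives $\int(U-\ell)_+d\nu\le C_p\ell\,\theta(\ell)$.

For the second bound, note that $\psi_0-\psi_\mu\le\|y\|^2+L^2/2$ and $z_+\le4e^{z/4}$. By Lemma 3.1(iv),

$$\begin{aligned}\int(V_\tau-\ell/2)_+\,d\nu&\le\int(\psi_0-\psi_\mu-\ell/4)_+\,d\nu+\int(U_\mu-\ell/4)_+\,d\nu\\&\le4e^{D/2-\ell/16}+C_p\ell\,\theta(\ell/4)\le C_p\ell\,\theta(\ell).\end{aligned}$$

The last step uses $\ell\ge C_pD$ and $L\ge1$. Markov's inequality completes the proof. ∎

*Proof of Proposition 3.3.* Apply Lemma 3.2(ii) with $\pi=\mu_R$, with $\beta'=(1-\delta/4)\beta$ in place of $\beta$, and with $\ell=\delta\beta'/44$. Its left side is $(1-\delta/4)B$. By Lemma B.1, the two terms involving $V=V_\tau$ are at most $C\beta\theta(\beta)$.

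It remains to bound the term involving $U=U_\pi$. We have $\theta(\ell)=e^{-\zeta(\ell)^2/2}\zeta(\ell)^{-p}$ with $p>1$, while $\bar\Phi(z)\ge ce^{-z^2/2}/z$ for $z\ge1$. So when $\beta/D$ is large, Lemma B.1 gives $\nu(U>\ell)\le\bar\Phi(\zeta(\ell))$. Moreover $U$ is $(R+L)$-Lipschitz, and for large $\beta/D$,

$$R+L\le(1-\delta/4)\beta'\zeta(\ell).$$

Isoperimetry and the bound $\bar\Phi(z+a)\le\bar\Phi(z)e^{-za}$ now give

$$\nu(U>\ell+a)\le\nu(U>\ell)\exp\Big(-\frac a{(1-\delta/4)\beta'}\Big),\qquad a\ge0 .$$

Integrating, we obtain $\int_{\{U>\ell\}}e^{(U-\ell)/\beta'}d\nu\le(4/\delta)\,\nu(U>\ell)\le C\theta(\beta)$. Divide the resulting inequality by $1-\delta/4$. ∎

## C Proofs for Section 4

### C.1 Lower Bounds

A convex function $\psi$ is at most its average over any ball centered at the point in question. At points of differentiability it also satisfies

$$a\|\nabla\psi(y)\|\le\sup_{\mathbb B(y,a)}\psi-\psi(y). \tag{C.1}$$

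Lemma 2.2 with $Q=\mathbb B(y,1)$ and $S=\mathbb R^d$ gives $\psi_\tau\le\Theta$ for all $\tau\le t$, where

$$\Theta(y)=\begin{cases}\frac12\|y\|^2+Ct\log(2+\|y\|)&\text{for the reference in Theorem 4.1},\\ Ct(1+\|y\|^2)&\text{for }\nu=\gamma .\end{cases}$$

By (2.5) and (4.1), $\int\psi_\tau\,d\nu\ge-At$. Integrating $2\psi_\tau(y)\le\psi_\tau(0)+\Theta(2y)$ against $\nu$ shows that $\psi_\tau(0)\ge-Ct$. Since $\psi_\tau(y)\ge2\psi_\tau(0)-\psi_\tau(-y)$, we conclude that

$$|\psi_\tau|\le\Theta+Ct\qquad\text{for all }\tau\le t. \tag{C.2}$$

*Proof of Theorem 4.1.* Let $z=\sqrt t\log t$. By (C.2), $|\psi_\tau|\le(2+o(1))z^2$ on $\mathbb B(0,2z)$. By (C.1), $\|\nabla\psi_\tau\|\le5z$ on $\mathbb B(0,z)$ for large $t$. Thus both $\rho_t$ and $\bar\rho_t$ give the set $S=\{\|x\|>5z\}$ mass at most $\nu(\|y\|>z)$.

Since $2^\alpha>4$, we have $\mu(S)=\nu(\|y\|>z/2)\ge4\nu(\|y\|>z)$ for large $t$. By the Hellinger bound, both divergences are at least $\nu(\|y\|>z)\ge cz^{-\alpha}$. ∎

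*Proof of Theorem 4.2.* By (C.1) and (C.2), $\|\nabla\psi_\tau(y)\|\le C't(1+\|y\|)$. Hence

$$\rho_\tau\big(\|x\|>C't(1+z)\big)\le\gamma(\|y\|>z)\le2^{d/2}e^{-z^2/4}.$$

Choose $z$ so that the right side is $q/4$. For large $C$ we have $R\ge C't(1+z)$. Then $\rho_t$ and $\bar\rho_t$ give $\{\|x\|>R\}$ mass at most $q/4$, and the Hellinger bound applies. ∎

*Proof of Theorem 4.3.* Fix $\delta\in(0,\frac12)$. All asymptotic notation refers to $t\to\infty$ and is uniform over runs. Constants depend only on $\delta,p,L,d,A$.

**Step 1: the target.** Choose $\sigma\in(0,1]$ with $\sigma^p\int\|y\|^pd\gamma\le\delta L^p/2$, and set

$$R=\frac{1+\delta}{(1-\delta)^2}\cdot\frac{t\sqrt{2p\log t}}{\log\log t},\qquad q=(1-\delta)\Big(\frac LR\Big)^p .$$

Then $\mu\in\mathcal M_p(L)$ for large $t$. Since $\delta$ is arbitrary, it suffices to prove $KL(\rho_t|\mu)\ge(1-o(1))q$. The sets

$$S_{\rm far}=\{\|x\|\ge\sqrt t\},\qquad S_{\rm gap}=\{\sqrt t\le\|x\|\le R-\sqrt t\}$$

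satisfy $\mu(S_{\rm far})\le2q$ and $\mu(S_{\rm gap})\le e^{-t/3}$. Put

$$r=\sqrt{2\log(1/q)},\qquad\ell=\frac{(1-\delta)R}r,\qquad\lambda=\frac{1+\delta}\ell,\qquad\kappa=r^{-3}.$$

Then $r\sim\sqrt{2p\log t}$, $\ell\asymp t/\log r$, and $\lambda t\sim(2-2\delta)\log r$.

**Step 2: ball averages.** Let $\Psi_\tau(y)$ be the average of $\psi_\tau$ over $Q_y=\mathbb B(y,\kappa)$. It is convex, and $\Psi_\tau\ge\psi_\tau$. By Lemma 2.2, there is a positive $\Lambda=O(\log r)$ such that, for $s<s'$ in $\mathbb T$,

$$\Psi_{s'}(y)-\Psi_s(y)\le(s'-s)\big(\log\mu(S)+\tfrac12\|y\|^2+\Lambda\big) \tag{C.3}$$

whenever $\nabla\psi_\tau\in S$ a.e. on $Q_y$ for all $\tau\in(s,s')$.

By (C.1) and (C.2), each $\psi_\tau$ is $Ctr$-Lipschitz on $\mathbb B(0,3r)$. Therefore, for $\|y\|\le2r$,

$$|\psi_\tau-\Psi_\tau(y)|\le Ct/r^2=o(\ell)\quad\text{on }Q_y. \tag{C.4}$$

Choose times $0=t_0<\dots<t_n=t$ in $\mathbb T$ with $\Delta_j:=t_{j+1}-t_j\le A$. For $\tau\in[t_j,t_{j+1}]$, the potential $\psi_\tau$ equals $\psi_s$ for some $s\in\mathbb T\cap[t_j,t_{j+1}]$. We apply (C.3) with $S=\mathbb R^d$ and use $r^2=o(\ell)$. For such $\tau$ and for $\|y\|\le2r$, this gives

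$$\Psi_{t_{j+1}}(y)-o(\ell)\le\Psi_\tau(y)\le\Psi_{t_j}(y)+o(\ell),\qquad\psi_\tau(0)\le c_{j+1}, \tag{C.5}$$

where $c_j:=1+\Lambda t_j$.

**Step 3: a shrinking barrier.** Define $\xi_0=\delta r$, $\xi_{j+1}=(1-\lambda\Delta_j)\xi_j$, and $b_j=r+\xi_j$. Since $\lambda A\to0$,

$$\xi_j\ge\xi_n=\delta r\,e^{-(1+o(1))\lambda t}=r^{2\delta-1+o(1)}\ge r^{\delta-1}. \tag{C.6}$$

We claim that for all $j\le n$,

$$\Psi_{t_j}\le c_j+\ell\ \text{ on }\mathbb B(0,b_j),\qquad\Psi_{t_j}\le c_j+2\ell\ \text{ on }\mathbb B(0,b_j+1/r). \tag{C.7}$$

This holds for $j=0$ because $r^2=o(\ell)$. Assume it for $j$. To prove it for $j+1$, we need only consider points $y$ with

$$\|y\|\le b_{j+1}+1/r\qquad\text{and}\qquad\Psi_{t_{j+1}}(y)>c_{j+1}+\ell .$$

Let $\tau\in[t_j,t_{j+1}]$, and let $z\in Q_y$ be a point where $\psi_\tau$ is differentiable. By (C.4) and (C.5),

$$\psi_\tau(z)\ge c_{j+1}+\ell-o(\ell). \tag{C.8}$$

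Convexity gives $\langle\nabla\psi_\tau(z),z\rangle\ge\psi_\tau(z)-\psi_\tau(0)\ge\ell/2$. Hence $\|\nabla\psi_\tau(z)\|\ge\ell/(4r)\ge\sqrt t$, that is, $\nabla\psi_\tau(z)\in S_{\rm far}$.

*The first bound in (C.7).* Suppose that $\|y\|\le b_{j+1}$. Then $\mathbb B(z,1/r-\kappa)\subset\mathbb B(0,b_j+1/r)$. On this ball $\psi_\tau\le c_j+2\ell+o(\ell)$, by (C.5) and the induction hypothesis. By (C.1) and (C.8),

$$\|\nabla\psi_\tau(z)\|\le(1+o(1))\ell r=(1-\delta+o(1))R\le R-\sqrt t .$$

So (C.3) applies with $S=S_{\rm gap}$, and its right side is negative. This gives $\Psi_{t_{j+1}}(y)\le\Psi_{t_j}(y)\le c_j+\ell$, a contradiction.

*The second bound in (C.7).* We have $b_j-b_{j+1}=\lambda\Delta_j\xi_j\le1/r$. The function $a\mapsto\max_{\mathbb B(0,a)}\Psi_{t_j}$ is convex. Interpolating between the two radii in (C.7) gives

$$\Psi_{t_j}(y)\le c_j+2\ell-\ell r(b_j-b_{j+1})=c_j+2\ell-(1+\delta)r\xi_j\Delta_j .$$

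On the other hand, $q=e^{-r^2/2}$, $\xi_j\le\delta r$, and $r\xi_j\ge r^\delta\to\infty$. Therefore

$$\log(2q)+\tfrac12(r+\xi_j+1/r)^2\le(1+\delta/2)r\xi_j+3\le(1+\delta)r\xi_j .$$

So (C.3) with $S=S_{\rm far}$ yields $\Psi_{t_{j+1}}(y)\le c_j+2\ell+\Lambda\Delta_j=c_{j+1}+2\ell$. This proves (C.7).

**Step 4: the far component is missed.** By (C.6) and (C.7),

$$\psi_t\le Ct\log r\quad\text{on }\mathbb B(0,r+r^{\delta-1}).$$

We may assume $KL(\rho_t|\mu)\le q$. Pinsker's inequality then gives $\rho_t(S_{\rm far})\le\frac14$. Since $\gamma(\mathbb B(0,\sqrt{2d}))\ge\frac12$, some $y_1\in\mathbb B(0,\sqrt{2d})$ has $\|\nabla\psi_t(y_1)\|<\sqrt t$. By (C.2), $\psi_t(y_1)\ge-Ct$. The tangent plane at $y_1$ shows that $\psi_t\ge-Ct$ on $\mathbb B(0,2r)$.

For $\|y\|\le r+\frac12r^{\delta-1}$, inequality (C.1) now gives $\|\nabla\psi_t(y)\|\le Ctr^{1-\delta}\log r$. This is $o(R)$, because $R\asymp tr/\log r$. Consequently

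$$\rho_t(\|x\|>R/2)\le\gamma\big(\|y\|>r+\tfrac12r^{\delta-1}\big)\le Cr^de^{-r^2/2-r^\delta/2}=o(q).$$

Since $\mu(\|x\|>R/2)\ge(1-o(1))q$, the Hellinger bound gives $KL(\rho_t|\mu)\ge(1-o(1))q$. ∎

### C.2 Upper Bounds

We record two consequences of Lemma 3.1, for $\pi$ with $d\pi/d\mu$ bounded and $s<s'$ in $\mathbb T$. First, parts (ii) and (iii) give

$$KL(\rho_{s'}|\mu)\le KL(\pi|\mu)+\frac{B_G(\pi|\rho_s)}{s'-s}. \tag{C.9}$$

Second, suppose that $B_G(\pi|\rho_\tau)\le\beta\,KL(\pi|\rho_\tau)+K$ for all $\tau$, where $K\ge0$. Then part (ii) implies

$$B_G(\pi|\rho_{s'})\le e^{-(s'-s)/(\beta+1)}B_G(\pi|\rho_s)+K+\beta\,KL(\pi|\mu). \tag{C.10}$$

Indeed, $X_\tau=B_G(\pi|\rho_\tau)-K-\beta KL(\pi|\mu)$ satisfies $X_{s'}-X_s\le-\beta^{-1}\int_s^{s'}X_\tau\,d\tau$ for all $s<s'$ in $\mathbb T$. For a flow, it follows that $e^{\tau/\beta}X_\tau$ is nonincreasing. For the backward iteration, use $(1+\eta/\beta)^{-1}\le e^{-\eta/(\beta+1)}$ for $\eta\le1$.

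Let $\beta$ and $R$ be as in Proposition 3.3. By Markov's inequality,

$$KL(\mu_R|\mu)\le-\log\big(1-(1-\delta)^{-p}\theta(\beta)\big). \tag{C.11}$$

Therefore

$$B_G(\mu_R|\rho_{s'})\le e^{-(s'-s)/(\beta+1)}B_G(\mu_R|\rho_s)+C\beta\theta(\beta),\qquad B_G(\mu_R|\rho_0)\le D. \tag{C.12}$$

*Proof of Theorem 4.4(i).* Take $\delta=\frac12$ and $\beta=t/(8p\log t)$. The condition on $t$ ensures $\beta\ge CD$. Pick $s\in\mathbb T\cap[t/2,t/2+1]$. By (C.12),

$$B_G(\mu_R|\rho_s)\le Dt^{-2p}+C\beta\theta(\beta)\le C\beta\theta(\beta).$$

Then (C.9) and (C.11) give $KL(\rho_t|\mu)\le C\theta(\beta)$. Since $\beta\ge L^2$, we have $\zeta(\beta)^2\ge p\log\beta\ge c\log t$, and the claim follows. All constants depend only on $p$. ∎

*Proof of Theorem 4.4(ii).* Fix $\delta\in(0,\frac18)$ and let $t$ be large. Constants now depend on $\delta,p,L,d$. Put $u=\log\log t$ and

$$\beta_0=\frac t{\log^2t},\qquad\beta_1=\frac t{u^2},\qquad\beta_2=\frac{(1-4\delta)t}u .$$

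Write $R_j=(1-\delta)\beta_j\zeta(\beta_j)$, $\theta_j=\theta(\beta_j)$ and $B_j(\tau)=B_G(\mu_{R_j}|\rho_\tau)$. Then

$$\theta_0\le(\log t)^{2p}\theta_1,\qquad\theta_1\le Cu^p\theta_2,\qquad\theta_2\sim(1-4\delta)^{-p}\varepsilon_p(t).$$

Choose $s_0,s_1,s_2,s_3\in\mathbb T$ within distance $1$ of $\delta t/2$, $\delta t$, $2\delta t$ and $(1-\delta)t$ respectively.

**Step 1: the cost of enlarging the comparator.** We show that for $j\in\{0,1\}$ and $\tau\in\{s_1,s_2\}$,

$$B_{j+1}(\tau)\le B_j(\tau)+C\theta_j\,t\log t. \tag{C.13}$$

Let $\pi$ be $\mu$ conditioned on the shell $\{R_j<\|x\|\le R_{j+1}\}$. The shell has mass $q\in(0,C\theta_j]$, and $KL(\pi|\mu)=\log(1/q)$. The function $U_\pi$ is $2R_2$-Lipschitz. At any time $s$ we have $\psi_\pi-\psi_s=U_\pi-V_s\le U_\pi$. So Lemma 3.2(i), concentration and (B.2) give, for all $s$ and all $\beta>0$,

$$B_G(\pi|\rho_s)\le\beta\,KL(\pi|\rho_s)+2R_2^2/\beta+D .$$

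Here $R_2^2\le Ct^2(\log t)/u^2$, and $B_G(\pi|\rho_0)\le R_2^2+d$. Applying (C.10) on $[0,s_0]$ with $\beta=\beta_0$ gives

$$B_G(\pi|\rho_{s_0})\le Ct\log^3t+t\log(1/q).$$

Apply (C.10) again on $[s_0,\tau]$ with $\beta=\beta_1$. The contraction factor is at most $e^{-\delta u^2/3}$, which is eventually smaller than any negative power of $\log t$. Hence $B_G(\pi|\rho_\tau)\le Ct\log(t/q)$.

The measure $\mu_{R_{j+1}}$ is a mixture of $\mu_{R_j}$ and $\pi$, in which $\pi$ has weight at most $2q$. Convexity of $B_G$ in its first argument, together with $q\log(t/q)\le C\theta_j\log t$, proves (C.13).

**Step 2: three contractions.** We alternate (C.12) and (C.13). At the first scale, the contraction factor on $[0,s_1]$ is eventually smaller than any negative power of $t$. Thus

$$B_0(s_1)\le C\beta_0\theta_0,\qquad B_1(s_1)\le C\theta_0\,t\log t .$$

At the second scale,

$$B_1(s_2)\le Ce^{-\delta u^2/2}\theta_0\,t\log t+C\beta_1\theta_1\le Ct\theta_1,\qquad B_2(s_2)\le Cu^p\theta_2\,t\log t .$$

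At the third scale, $(s_3-s_2)/(\beta_2+1)\ge(1+\delta)u$ for large $t$, because $\frac{1-3\delta}{1-4\delta}>1+\delta$. Thus

$$B_2(s_3)\le Cu^p(\log t)^{-\delta}\,t\theta_2+C\beta_2\theta_2=o(t\theta_2).$$

Finally, (C.9) on $[s_3,t]$ and (C.11) give

$$KL(\rho_t|\mu)\le\big((1-\delta)^{-p}+o(1)\big)\theta_2=\big((1-\delta)^{-p}(1-4\delta)^{-p}+o(1)\big)\varepsilon_p(t).$$

The error terms are uniform in $\mu$, $\nu$ and the step-sizes. Taking $\delta$ small completes the proof. ∎

*Proof of Corollary 4.5.* The first statement combines Proposition 2.1 with Theorems 4.3 and 4.4(ii). Condition (4.1) holds by Lemma 3.1(i).

For the second, let $p_*\in[2,\infty]$ be the supremum on the right side. Theorem 4.4 shows that the lower limit is at least $p_*$. If $p>p_*$, there are radii $R_n\to\infty$ with $\mu(\|x\|>R_n)\ge R_n^{-p}$, since otherwise all moments of order less than $p$ would be finite. Let $t_n$ be the largest element of $\mathbb T$ not exceeding $R_n/\big(C\sqrt{\log(eR_n^p)}\big)$, with $C$ from Theorem 4.2. That theorem gives

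$$KL(\rho_{t_n}|\mu)\ge R_n^{-p}/4=t_n^{-p-o(1)}.$$

So the lower limit is at most $p$, and we let $p\downarrow p_*$. ∎
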